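# Efficient Shrinkage in Parametric Models of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2016) derived a local minimax bound for estimation near a parametric restriction, and showed that a Stein-type estimator attains it. His limits are sequential: first the sample size $n$ diverges, and then the dimension. This paper establishes the bound and its attainment under joint limits. We consider i.i.d. models which, uniformly in the dimension, are well identified, are continuously differentiable in quadratic mean, and have uniformly square integrable scores. The parameter of interest and the restrictions may be nonlinear.

Let $m$ be the number of parameters, $k$ the effective number of parameters of interest, and $\omega$ a modulus which measures smoothness and the tails of the scores. If the shrinkage dimension diverges and $\omega(\sqrt{m/n})^2m/k\to0$, then Hansen's bound is the exact asymptotic local minimax risk under quadratic loss. It is attained by shrinking a truncated one-step estimator. With Lipschitz derivatives and bounded fourth moments the growth condition is $m^2=o(nk)$. When $k$ is proportional to $m$ it is $m=o(n)$, for any fixed modulus.

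We also show that the condition cannot be weakened over this class of models, in the range $k\to\infty$, $2k\le m\le n$. The lower bound extends to Lipschitz bowl-shaped loss functions.

## 1 Introduction

The efficiency theory of shrinkage rests on two approximations. The first is that a regular parametric model resembles a normal location model when the sample is large. The second, due to Pinsker (1980), is that linear shrinkage is nearly minimax over a ball of normal means when the dimension is large. Hansen (2016) combined them. He showed that in a region of size $c$ around a parametric restriction, the smallest possible maximum risk, relative to that of the maximum likelihood estimator (MLE), is
$$1-\frac{a}{1+c},$$
where $a$ is the share of the variance which the restriction removes. He also showed that one shrinkage estimator attains this bound for every $c$.

In that theory the two approximations are applied one after the other. It therefore does not say how many parameters a given sample can support, although the gains from shrinkage are largest when there are many. Hansen lists a joint limit as an open problem, and conjectures that his lower bound extends beyond quadratic loss.

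In this paper we prove the bound and its attainment under joint limits, and find the growth condition which they require. For the models in Assumption 1 below, with diverging shrinkage dimension, the condition is
$$\kappa_n=\frac mk\,\omega\big(\sqrt{m/n}\big)^2\longrightarrow0 .$$
Here $m$ counts all parameters, $k$ is the effective number of interest, and $\omega$ is the modulus of the model. No logarithmic factors appear. Conversely, for $k\to\infty$ and $2k\le m\le n$, we construct problems in the class whose minimax risk exceeds Hansen's bound, asymptotically, by at least a fixed multiple of $\kappa_n$.

The sequential proofs do not carry over. The local parameters now have diverging length, so the distributions being compared are not contiguous and there is no fixed limit experiment. In addition, our conditions do not ensure that the score at an estimated parameter has a finite mean. We handle the second difficulty by truncating the score separately in every direction. We then show that the truncation is negligible in mean square, so that no constant is lost. We handle the first difficulty by showing that the posterior distribution nearly satisfies the Gaussian integration-by-parts identity. This permits the use of Anderson's lemma, and yields a lower bound for every Lipschitz bowl-shaped loss.

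Our results have limitations. First, the model is fully parametric, including the distribution of any regressors. Second, we apply Hansen's shrinkage rule to a one-step estimator and make no claim about the MLE. Our estimator is designed to establish attainability and is not computationally practical. Third, the growth condition is necessary for the class, but particular models may allow faster growth. Fourth, we prove attainment only for losses which depend on the weighted length of the error.

Several literatures are related. The estimator descends from James and Stein (1961), whose risk in high dimensions was studied by Casella and Hwang (1982). Golubev (1991) and Efromovich (1996) extended Pinsker's bound to non-Gaussian function estimation. Joint limits for minimax shrinkage were obtained by Dicker (2016) for Gaussian linear regression, and by Fathi, Goldstein, Reinert and Saumard (2022) for classes of non-Gaussian location models. These papers do not treat general likelihoods with nonlinear restrictions.

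Estimation with growing dimension but without shrinkage is studied by Portnoy (1988), He and Shao (2000), and Andresen and Spokoiny (2014). For scalar functionals, dimension thresholds for efficient estimation are given by Nemirovski (2000), Koltchinskii and Zhilova (2021), and Koltchinskii and Li (2023). With $k=1$ and $\omega(t)=t^{s-1}$, $1<s\le2$, our growth condition becomes their threshold $m=o(n^{1-1/s})$. Our counterexample adapts the bump construction used in that literature.

We also borrow several techniques. One-step estimation is due to Le Cam (see Le Cam, 1986), and our sample splitting follows Schick (1986). Fitting a vector to truncated directional means comes from robust estimation; see Catoni and Giulini (2017), Minsker (2018), and Lugosi and Mendelson (2021). We count large projections by Gaussian perturbation, following Catoni and Giulini (2017) and Oliveira and Rico (2024). The lower bound combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995; Gassiat and Stoltz, 2024) with the generator form of Stein's method (Barbour, 1990). Rosa (2026) uses Stein's method to prove semiparametric Bernstein–von Mises theorems.

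The paper proceeds as follows. Section 2 gives the assumptions and Section 3 defines the estimators. Sections 4 and 5 derive their expansion and risk. Section 6 contains the efficiency bound, and Section 7 shows that the growth condition is sharp. Section 8 gives two examples. All proofs are in the appendix.

## 2 Model

We observe i.i.d. $X_1,\dots,X_n$ with density $f(x,\theta)$ with respect to a $\sigma$-finite measure, where $\theta$ lies in an open convex set $\Theta\subset\mathbb R^m$. The parameter of interest is $\beta=g(\theta)\in\mathbb R^q$, and the restriction is $r(\theta)=0\in\mathbb R^p$. Both functions are differentiable, with $G(\theta)=\frac{\partial}{\partial\theta}g(\theta)'$ and $R(\theta)=\frac{\partial}{\partial\theta}r(\theta)'$. The weight matrix is a known positive definite function $W(\theta)$. All of these objects, including $m$, $p$ and $q$, may depend on $n$.

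We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm under the dominating measure. Set $s_\theta=f(\cdot,\theta)^{1/2}$.

### 2.1 Regularity Conditions

A **modulus** is a nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing.

**Assumption 1** *There are a fixed constant $C_0$, numbers $k=k_n\in[1,m]$, and moduli $\omega=\omega_n$ such that for all $\theta,\vartheta\in\Theta$, unit vectors $u$, and $t>0$:*

1. *The map $\theta\mapsto s_\theta$ is Fréchet differentiable in $L^2$ with derivative $\frac12S_\theta s_\theta$, and $\|u'(S_\theta s_\theta-S_\vartheta s_\vartheta)\|_2\le\omega(|\theta-\vartheta|)$.*
2. $\mathbb E_\theta\min\{(u'S_\theta)^2,\ t^2(u'S_\theta)^4\}\le\omega(t)^2$.
3. *$\mathcal I_\theta=\mathbb E_\theta S_\theta S_\theta'$ satisfies $\|\mathcal I_\theta\|\le C_0$, and $\|s_\theta-s_\vartheta\|_2\ge|\theta-\vartheta|/C_0$.*
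4. *Each of $G$, $R$ and $W$ changes by at most $\omega(|\theta-\vartheta|)$ in operator norm between $\theta$ and $\vartheta$. The eigenvalues of $R(\theta)'R(\theta)$ and $W(\theta)$ lie in $[1/C_0,C_0]$. Also $\|G(\theta)\|\le C_0$ and $k/C_0\le\|G(\theta)\|_F^2\le C_0k$.*

Part 1 is continuous differentiability in quadratic mean, with score $S_\theta$. We set $S_\theta=0$ where $s_\theta=0$. Part 2 is uniform integrability of the squared score in each direction. With a general modulus it needs no moments beyond the second, and bounded fourth moments give $\omega(t)=Ct$. Part 3 is an identification condition, which implies $\mathcal I_\theta\ge4C_0^{-2}I$. Part 4 defines $k$ up to a constant factor. If $G'G$ is well conditioned we may take $k=q$.

### 2.2 Local Parameters and Risk

Let $V(\theta)=\mathcal I_\theta^{-1}$. As functions of $\theta$, define $V_\beta=G'VG$ and
$$J=G'VR(R'VR)^{-1},\qquad A=W^{1/2}JR'VRJ'W^{1/2},\qquad B=RJ'WJR'. \tag{1}$$
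The matrices $A$ and $B$ are those of Hansen (2016). Fix a centering value $\theta_0$ with $r(\theta_0)=0$. Matrices without an argument are evaluated at $\theta_0$. Set
$$\nu=\operatorname{tr}(WV_\beta),\qquad a=\frac{\operatorname{tr}(A)}{\nu},\qquad d=\frac{\operatorname{tr}(A)}{\|A\|}. \tag{2}$$
Then $0\le a\le1$, $d\le m$, and $\nu$ is of the same order as $k$. We do not require $a$ to converge.

The true values are $\theta_n=\theta_0+n^{-1/2}h$ and $\beta_n=g(\theta_n)$. The local regions are
$$H(c,M)=\{h:\ h'Bh\le c\operatorname{tr}(A),\ \ |h|^2\le Mm,\ \ \theta_n\in\Theta\}. \tag{3}$$
The first constraint is Hansen's. The second bounds the remaining directions, as the finite subsets do in his minimax theorem, and $M$ may be arbitrarily large. The normalized error and risk of an estimator $T$ are
$$\mathcal E(T)=\sqrt{n/\nu}\;W^{1/2}(T-\beta_n),\qquad\rho_n(h,T)=\mathbb E_{\theta_n}|\mathcal E(T)|^2. \tag{4}$$
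This is the finite sample risk, without trimming.

**Assumption 2** *$\Theta$ contains the ball of radius $1/C_0$ about $\theta_0$, and $d\to\infty$ as $n\to\infty$.*

**Assumption 3** *As $n\to\infty$,*
$$\kappa_n=\frac mk\,\omega\big(\sqrt{m/n}\big)^2\longrightarrow0. \tag{5}$$

## 3 Estimation

### 3.1 Pilot Estimator

We start from an estimator with the correct rate. The following is a standard consequence of the testing method of Le Cam (1986) and Birgé (2006).

**Lemma 1** *Under Assumption 1, for any $N\ge n/3$ there is an estimator $\bar\theta$, based on $N$ observations and taking finitely many values in $\Theta$, such that $\sup_\theta\mathbb E_\theta|\bar\theta-\theta|^8\le C(m/n)^4$. The constant $C$ depends only on $C_0$.*

### 3.2 Unrestricted and Restricted Estimators

Set $K=\sqrt{n/k}$ and $\phi(x)=\max\{-K,\min\{x,K\}\}$. Take a point $\bar\theta$, a $q\times m$ matrix $L$, and a subsample of size $N$ with sample average $\mathbb P_N$. Define
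$$Y=LV(\bar\theta)S_{\bar\theta},\qquad F(v)=\mathbb P_N\phi(v'Y)-\mathbb E_{\bar\theta}\,\phi(v'Y), \tag{6}$$
$$\hat\mu(L)=\operatorname*{argmin}_{y\in\mathbb R^q}\ \sup_{|v|\le1}|F(v)-v'y|. \tag{7}$$
The criterion is convex and coercive, and we take the minimizer of least norm. Without truncation, $\hat\mu(L)$ would be the usual scoring estimate of $L(\theta-\bar\theta)$.

Split the sample into parts of sizes $N_1=\lfloor n/2\rfloor$ and $N_2=n-N_1$. For $j=1,2$, compute the pilot $\bar\theta_j$ from the observations outside part $j$. Then compute $\hat\mu_j$ from part $j$ at $\bar\theta_j$, and set
$$\hat\beta_j=g(\bar\theta_j)+\hat\mu_j\big(G(\bar\theta_j)'\big),\qquad\hat\gamma_j=J(\bar\theta_j)r(\bar\theta_j)+\hat\mu_j\big(J(\bar\theta_j)R(\bar\theta_j)'\big). \tag{8}$$
Let $\hat\beta$ and $\hat\gamma$ be the averages with weights $N_j/n$. The unrestricted estimator is $\hat\beta$. The restricted estimator is $\tilde\beta=\hat\beta-\hat\gamma$, which is a one-step version of Hansen's projection estimator.

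### 3.3 Shrinkage Estimator

We combine the two estimators by Hansen's rule:
$$\hat\beta^*=\hat w\hat\beta+(1-\hat w)\tilde\beta,\qquad\hat w=\Big(1-\frac{\hat\tau}{D_n}\Big)_+, \tag{9}$$
where $D_n=n\hat\gamma'W(\bar\theta_1)\hat\gamma$ and $\hat\tau=\operatorname{tr}A(\bar\theta_1)$. We set $\hat w=0$ if $D_n=0$. The estimator does not use $\theta_0$, $c$, $M$ or $\omega$.

## 4 Asymptotic Expansion

Since the dimension changes with $n$, we use an expansion in mean square in place of a limit distribution. Let $Z_n=n^{-1/2}\sum_{i=1}^nVS_{\theta_n}(X_i)$.

**Theorem 1** *Under Assumption 1, if $\kappa_n\le1$, $|h|^2\le Mm$ and $\theta_n\in\Theta$, then*
$$\mathbb E_{\theta_n}\big|\sqrt n(\hat\beta-\beta_n)-G'Z_n\big|^2+\mathbb E_{\theta_n}\big|\sqrt n\,\hat\gamma-JR'(Z_n+h)\big|^2\le C\kappa_n^{1/3}k, \tag{10}$$
*where $C$ depends only on $C_0$ and $M$.*

The leading term $G'Z_n$ has mean square of order $k$. Thus the remainder is negligible under Assumption 3, and $\rho_n(h,\hat\beta)\to1$. The estimator $\hat\beta$ plays the role which the MLE has in the sequential theory.

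## 5 Asymptotic Risk

Let $c_h=h'Bh/\operatorname{tr}(A)$ measure the distance from the restriction.

**Theorem 2** *Under Assumptions 1–3, for every $M<\infty$,*
$$\sup_{|h|^2\le Mm}\left|\rho_n(h,\hat\beta^*)-\Big(1-\frac{a}{1+c_h}\Big)\right|\longrightarrow0. \tag{11}$$
*If in addition $k\to\infty$, then $|\mathcal E(\hat\beta^*)|^2=1-a/(1+c_h)+o_p(1)$, uniformly over the same set.*

Equation (11) is the joint limit counterpart of Theorem 3 of Hansen (2016). It gives the untrimmed risk at each $h$, and shows that the maximum risk over $H(c,M)$ is at most $1-a/(1+c)+o(1)$. The second statement shows that the realized loss is close to the risk.

## 6 Minimax Risk

A function on $\mathbb R^q$ is **bowl-shaped** if its sublevel sets are convex and symmetric about zero. Let $\mathcal L$ be the class of nonnegative, 1-Lipschitz, bowl-shaped functions which vanish at zero. Up to scale, it contains trimmed quadratic loss $\min\{|y|^2,\zeta\}$ and absolute error loss $q^{-1/2}\sum_j|y_j|$. Define
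$$\xi_c\sim\mathrm N\Big(0,\ \frac1\nu\Big[W^{1/2}V_\beta W^{1/2}-\frac{A}{1+c}\Big]\Big),$$
so that $\mathbb E|\xi_c|^2=1-a/(1+c)$.

**Theorem 3** *Under Assumptions 1–3, for every $0<c<\infty$ and every sequence $\ell_n\in\mathcal L$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\Big[\inf_T\sup_{h\in H(c,M)}\mathbb E_{\theta_n}\ell_n(\mathcal E(T))-\mathbb E\,\ell_n(\xi_c)\Big]\ge0, \tag{12}$$
*where the infimum is over all estimators.*

Theorem 3 carries the high-dimensional bound in Theorem 5 of Hansen (2016) to joint limits, and to losses which need not be locally quadratic or differentiable. Together with Theorem 2 it gives our main conclusion.

**Corollary 1** *Let Assumptions 1–3 hold, and fix $0<c<\infty$ and $\varepsilon>0$. For each sufficiently large $M$, and then all sufficiently large $n$,*
$$1-\frac a{1+c}-\varepsilon\ \le\ \inf_T\sup_{h\in H(c,M)}\rho_n(h,T)\ \le\ \sup_{h\in H(c,M)}\rho_n(h,\hat\beta^*)\ \le\ 1-\frac a{1+c}+\varepsilon. \tag{13}$$
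*If $k\to\infty$, the same holds for the loss $\psi(|\mathcal E(T)|)$, where $\psi$ is any nondecreasing Lipschitz function with $\psi(0)=0$, and the bound becomes $\psi\big(\sqrt{1-a/(1+c)}\big)$.*

Thus the single estimator $\hat\beta^*$ is locally asymptotically minimax for every $c$, along every sequence of models which satisfies the assumptions.

## 7 The Growth Condition

One may ask whether a better estimator could dispense with Assumption 3. For the class of models in Assumption 1, it cannot.

**Theorem 4** *Fix $0<c<\infty$ and a modulus $\omega$ with $\omega(1)=1$. Let $k$ and $m$ be integers with $k\to\infty$ and $2k\le m\le n$, and define $\kappa_n$ as in (5). There is a sequence of problems which satisfies Assumption 1 with modulus $8\omega$, satisfies Assumption 2, and has $a=1$ and $d=k$, such that for every $M\ge1+c$,*
$$\inf_T\sup_{h\in H(c,M)}\rho_n(h,T)\ \ge\ 1-\frac a{1+c}+10^{-5}\kappa_n-o(1). \tag{14}$$

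In this range, Hansen's bound is therefore attainable throughout the class if and only if $\kappa_n\to0$. If $\kappa_n\to\infty$, the normalized minimax risk can diverge.

The condition has a simple interpretation. The full parameter can be located only to within $\delta=\sqrt{m/n}$. Over that distance a linear approximation has error $\delta\omega(\delta)$, while the sampling error in $\beta$ has size $\sqrt{k/n}$. The squared ratio of these two errors is $\kappa_n$.

## 8 Examples

Let $\Theta$ be a ball about zero of fixed radius. Let the regressor $x\in\mathbb R^m$ have a specified distribution, with $\mathbb E(u'x)^2\ge1/C_1$ and $\mathbb E(u'x)^4\le C_1$ for all unit vectors $u$ and a fixed $C_1$.

**Proposition 1** *Parts 1–3 of Assumption 1 hold with $\omega(t)=Ct$ in the probit model $\mathbb P(y=1\mid x)=\Phi(x'\theta)$. They hold with $\omega(t)=C\sqrt t$ in the model $y=x'\theta+e$, where $e$ is independent of $x$ with density $\frac12\exp(-|e|)$.*

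In the probit model, let $\theta_1$ be the intercept and take $W=I$. Let $\beta$ collect $q$ of the marginal effects $\Phi'(\theta_1)\theta_j$, and let the restriction exclude some regressors. Part 4 then holds with $k=q$. Each excluded regressor whose effect is of interest contributes at least a positive constant to $\operatorname{tr}(A)$, so $d\to\infty$ if the number of such regressors diverges. Assumption 3 is $m^2=o(nq)$. When all marginal effects are of interest, it is $m=o(n)$.

In the second model the likelihood is not twice differentiable. Assumption 3 is $m^3=o(nk^2)$, which again reduces to $m=o(n)$ when all coefficients are of interest.

## 9 Conclusion

The local minimax theory of shrinkage does not depend on taking limits sequentially. Under uniform regularity conditions it holds whenever the shrinkage dimension diverges and $\kappa_n\to0$, and this growth condition is sharp for the class. We have not treated semiparametric models or inference. Nor have we determined the exact minimax risk for losses, such as absolute error, which are not functions of the weighted norm.

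## 10 Appendix

The letter $C$ denotes constants which depend only on $C_0$, and also on $M$ in the proofs of Theorems 1–3. Write $\kappa=\kappa_n$, $\delta=\sqrt{m/n}$ and $\epsilon=\omega(\delta)$. Then
$$\epsilon^2\le\kappa,\qquad\delta^2\epsilon^2=\kappa k/n,\qquad\delta K\ge1,\qquad\omega(t\delta)\le\max\{1,t\}\,\epsilon.$$
Assumption 1.2 and the lower bound on $\mathcal I_\theta$ imply $\omega(t)\ge\min\{t,1\}/C$. Hence Assumption 3 implies $\delta\to0$. Together with Assumption 2, this makes the constraint $\theta_n\in\Theta$ in (3) eventually redundant.

By Assumption 1, the matrices $\mathcal I_\theta$, $V$, $V^{1/2}$, $W^{1/2}$ and $J$ are bounded and have modulus of continuity $C\omega$ in operator norm. Call a $q\times m$ matrix $Q$ **moderate** if $\|Q\|\le C$ and $\|Q\|_F^2\le Ck$. The matrices $G(\theta)'$ and $J(\theta)R(\theta)'$ are moderate.

Set $\chi(x)=x-\phi(x)$ and $\Psi(x)=\min\{x^2,\delta^2x^4\}$. Note that $\Psi(x)=x^2$ for $|x|>K$, so $\chi^2\le\Psi$. Assumption 1.2 with $t=\delta|w|$ gives
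$$\mathbb E_\theta\Psi(w'S_\theta)\le\epsilon^2(|w|^2+|w|^4),\qquad w\in\mathbb R^m. \tag{15}$$

**Proof of Lemma 1:** We use the following consequence of the theorem on testing convex sets of distributions (Le Cam, 1986, Section 16.4). For two densities at Hellinger distance $b=\|\sqrt{f_1}-\sqrt{f_2}\|_2$, there is a nonrandomized test between the Hellinger balls of radius $b/4$ about them whose error probabilities are at most $2\exp(-Nb^2/8)$.

The set $\Theta$ is bounded by Assumption 1.3. Take a maximal $\delta$-separated subset, and run this test for each pair of its points. Let $\operatorname{cr}(\vartheta)$ be the largest distance from $\vartheta$ to a point which defeats it, or zero if there is none. Let $\bar\theta$ minimize $\operatorname{cr}$.

Choose a point $\vartheta_*$ of the subset within $\delta$ of $\theta$. Of any two distinct points one defeats the other, so $|\bar\theta-\vartheta_*|\le\operatorname{cr}(\vartheta_*)$. We have $\|s_\theta-s_{\vartheta_*}\|_2\le C\delta$, and at most $(2i+3)^m$ points lie within $(i+1)\delta$ of $\vartheta_*$. For integers $j\ge C$, Assumption 1.3 therefore gives
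$$\mathbb P_\theta(\operatorname{cr}(\vartheta_*)\ge j\delta)\le2\sum_{i\ge j}(2i+3)^m\exp\Big(-\frac{i^2m}{24C_0^2}\Big)\le Ce^{-j}.$$
The moment bound follows. ■

The next lemma shows that truncation has a negligible effect in all directions at once.

**Lemma 2** *Suppose $\epsilon\le1$. Let $Y_1,\dots,Y_N$ be i.i.d. copies of $Y\in\mathbb R^q$, with $n/3\le N\le n$ and $\|\mathbb EYY'\|\le C$. Suppose that for some moderate $Q$ and all $w\in\mathbb R^q$, $\mathbb E\Psi(w'Y)\le C\epsilon^2(|Q'w|^2+|Q'w|^4)$. Then*
$$\mathbb E\min\{|Y|^2,|Y|^4/n\}\le C\epsilon^2k, \tag{16}$$
$$\mathbb E\sup_{|v|\le1}\big|(\mathbb P_N-\mathbb E)\chi(v'Y)\big|^2\le C\epsilon^{2/3}k/n. \tag{17}$$

**Proof:** For $0<\alpha\le1$ and $|v|\le1$, let $\gamma_v=\mathrm N(v,I_q/(\alpha k))$. Since $Q$ is moderate,
$$\int\mathbb E\Psi(w'Y)\,d\gamma_v(w)\le C\epsilon^2/\alpha^2. \tag{18}$$
When $v=0$ and $\alpha=1$, we have $|w'Y|\ge|Y|/\sqrt k$ with $\gamma_0$-probability at least $0.3$. Thus $\mathbb E\Psi(|Y|/\sqrt k)\le C\epsilon^2$. This implies (16) because $k\le m$. We prove (17) in three steps.

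First, we count large projections. Let $\mathcal N(w)=\#\{i:|w'Y_i|>K\}$, $\mathcal N^*=\sup_{|v|\le1}\mathcal N(v)$, and $\pi(w)=\mathbb P(|w'Y|>K)$. Then
$$\mathbb Ee^{\mathcal N(w)}\le e^{2n\pi(w)},\qquad n\pi(w)\le k\,\mathbb E\Psi(w'Y).$$
The relative entropy of $\gamma_v$ with respect to $\gamma_0$ is at most $\alpha k/2$. The variational inequality for relative entropy gives, for all $|v|\le1$,
$$\int(\mathcal N-2n\pi)\,d\gamma_v\le\frac{\alpha k}2+\log\int e^{\mathcal N-2n\pi}\,d\gamma_0 .$$
The last term does not depend on $v$, and it has nonpositive expectation by Jensen's inequality. By the symmetry of $\gamma_v$ about $v$, $\mathcal N(v)\le2\int\mathcal N\,d\gamma_v$. Using (18) with $\alpha=\epsilon^{2/3}$,
$$\mathbb E\mathcal N^*\le Ck(\alpha+\epsilon^2/\alpha^2)\le C\epsilon^{2/3}k. \tag{19}$$

Second, we bound the large eigenvalues of $\hat\Sigma=\mathbb P_NYY'$. Take a constant $b\ge\max\{1,\|\mathbb EYY'\|\}$. Let $\Pi$ project on the eigenvectors of $\hat\Sigma$ with eigenvalues above $2b$. Let $j$ be its rank and $t=\operatorname{tr}(\Pi\hat\Sigma)$, so that $t\ge2bj$. Split $\hat\Sigma=\hat\Sigma_1+\hat\Sigma_2$ according to whether $|Y_i|^2\le n$ or not, and set $D=\hat\Sigma_1-\mathbb E\hat\Sigma_1$. Then
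$$t\le bj+\sqrt j\,\|D\|_F+\operatorname{tr}\hat\Sigma_2\le t/2+\sqrt{t/2}\,\|D\|_F+\operatorname{tr}\hat\Sigma_2 .$$
Hence $t\le2\|D\|_F^2+4\operatorname{tr}\hat\Sigma_2$. Now $\mathbb E\|D\|_F^2\le N^{-1}\mathbb E|Y|^41\{|Y|^2\le n\}$ and $\mathbb E\operatorname{tr}\hat\Sigma_2=\mathbb E|Y|^21\{|Y|^2>n\}$. By (16),
$$\mathbb Et\le C\epsilon^2k. \tag{20}$$

Third, let $\sigma_i$ be independent random signs. By symmetrization, the left side of (17) is at most $4N^{-2}\mathbb E\sup_v|\sum_i\sigma_i\chi(v'Y_i)|^2$. The difference $\chi(v'Y_i)-\chi(v'\Pi Y_i)$ is bounded in absolute value by $|v'(I-\Pi)Y_i|$. Since $|\Pi v|\le1$, it is nonzero for at most $2\mathcal N^*$ indices. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i|\chi(v'Y_i)-\chi(v'\Pi Y_i)|\Big)^2\le2\mathcal N^*\cdot2bN .$$
The function $\chi$ is 1-Lipschitz with $\chi(0)=0$, and $\Pi$ does not depend on the signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), applied conditionally on the $Y_i$, gives
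$$\mathbb E_\sigma\sup_{|v|\le1}\Big|\sum_i\sigma_i\chi(v'\Pi Y_i)\Big|^2\le4\,\mathbb E_\sigma\Big|\sum_i\sigma_i\Pi Y_i\Big|^2=4Nt.$$
These two bounds, with (19) and (20), prove (17). ■

**Lemma 3** *Let Assumption 1 hold with $\kappa\le1$. Let $L$ be moderate, $n/3\le N\le n$, and $\theta,\bar\theta\in\Theta$ be nonrandom. If $\Delta=\theta-\bar\theta$ satisfies $|\Delta|\le t\delta$ with $t\ge1$, then*
$$\mathbb E_\theta\big|\hat\mu(L)-L\Delta-LV(\bar\theta)\mathbb P_NS_\theta\big|^2\le Ct^8\kappa^{1/3}k/n. \tag{21}$$

**Proof:** Write $s,S$ for $s_\theta,S_\theta$, and $\bar s,\bar S$ for $s_{\bar\theta},S_{\bar\theta}$. Set $Q=LV(\bar\theta)$, so that $Y=Q\bar S$. For any $y$, the definition (7) and the triangle inequality give $|\hat\mu(L)-y|\le2\sup_{|v|\le1}|F(v)-v'y|$. Take $y=L\Delta+Q\mathbb P_NS$. Since $\mathbb E_\theta S=0$,
$$F(v)-v'y=\big[(\mathbb E_\theta-\mathbb E_{\bar\theta})\phi(v'Y)-v'L\Delta\big]+(\mathbb P_N-\mathbb E_\theta)\big[\phi(v'Y)-v'QS\big]. \tag{22}$$

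We begin by comparing the two densities. Set $\eta=t^2\delta\epsilon$, so that $\eta^2=t^4\kappa k/n$, and set $\lambda=\Delta'\bar S$. Assumptions 1.1 and 1.2 give
$$s-\bar s=\tfrac12\lambda\bar s+e,\qquad\|e\|_2\le\eta,\qquad\mathbb E_{\bar\theta}\min\{\lambda^2,\lambda^4\}\le\eta^2.$$
Let $z=|s/\bar s-1|$ where $\bar s>0$. Note that $s=e$ where $\bar s=0$. Using $\min\{(x+y)^2,(x+y)^4\}\le16(\min\{x^2,x^4\}+y^2)$, we obtain
$$\mathbb E_{\bar\theta}\min\{z^2,z^4\}+\mathbb P_\theta(\bar s=0)\le C\eta^2. \tag{23}$$
Let $\mathcal G=\{\bar s>0,\ z\le1/2\}$. Outside $\mathcal G$ we have $s\le3|s-\bar s|$, so (23) implies
$$\mathbb E_{\bar\theta}z^41_{\mathcal G}+\int_{\mathcal G^c}(s-\bar s)^2+\mathbb P_\theta(\mathcal G^c)\le C\eta^2. \tag{24}$$

Consider the first term in (22). We have $s^2-\bar s^2=\lambda\bar s^2+2\bar se+(s-\bar s)^2$ and $\mathbb E_{\bar\theta}Y\lambda=L\Delta$. The term therefore equals
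$$-\mathbb E_{\bar\theta}\chi(v'Y)\lambda+2\int\phi(v'Y)\bar se+\mathbb E_{\bar\theta}\phi(v'Y)z^21_{\mathcal G}+\int_{\mathcal G^c}\phi(v'Y)(s-\bar s)^2 .$$
Apply the Cauchy–Schwarz inequality to the first three parts. By (15), the first is at most $C\epsilon|\Delta|\le C\eta$ in absolute value. Since $\mathbb E_{\bar\theta}(v'Y)^2\le C$, the second and third are at most $C\eta$, using (24) for the third. The fourth is at most $CK\eta^2=Ct^4\kappa\sqrt{k/n}$. The square of the sum is at most $Ct^8\kappa k/n$, uniformly in $v$.

For the second term in (22), write
$$\phi(v'Y)-v'QS=\phi(v'Y)1_{\mathcal G^c}-\chi(v'Y1_{\mathcal G})+v'Q(\bar S1_{\mathcal G}-S).$$
For each part we bound the mean square of the supremum of its centered average.

For the first part, the supremum is at most $K(\mathbb P_N(\mathcal G^c)+\mathbb P_\theta(\mathcal G^c))$. By (24), its mean square is at most $CK^2(\eta^4+\eta^2/n)\le Ct^8\kappa k/n$.

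For the second part, note that $s^2\le\frac94\bar s^2$ on $\mathcal G$. By (15) at $\bar\theta$, the vector $Y1_{\mathcal G}$ satisfies the conditions of Lemma 2 under $\mathbb P_\theta$. This gives the bound $C\kappa^{1/3}k/n$.

For the third part, the bound is $N^{-1}\|Q\|_F^2\sup_{|u|=1}\mathbb E_\theta(u'\bar S1_{\mathcal G}-u'S)^2$. With $z_1=\min\{z,1\}$,
$$s\,|u'\bar S1_{\mathcal G}-u'S|\le|u'(\bar S\bar s-Ss)|+2|u'\bar S|\,z_1\bar s .$$
The first function on the right has $L^2$ norm at most $t\epsilon$. For the second, we have $x^2z_1^2\le\Psi(x)+z_1^4/\delta^2$, as is seen by treating $\delta|x|>1$ and $\delta|x|\le1$ separately. By (15) and (23), its squared norm is at most $C(\epsilon^2+\eta^2/\delta^2)\le Ct^4\epsilon^2$. The third part thus contributes at most $Ct^4\kappa k/n$. Adding the bounds proves (21). ■

**Proof of Theorem 1:** Fix $j$ and condition on the observations which determine $\bar\theta=\bar\theta_j$. Let $\Delta=\theta_n-\bar\theta$, $t=1+\sqrt M+|\Delta|/\delta$ and $\eta=t^2\delta\epsilon$. The points $\theta_0$, $\theta_n$ and $\bar\theta$ are within $t\delta$ of each other. Assumption 1 and $r(\theta_0)=0$ give
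$$|g(\bar\theta)+G(\bar\theta)'\Delta-\beta_n|\le\eta,\qquad\big|J(\bar\theta)\big(r(\bar\theta)+R(\bar\theta)'\Delta\big)-n^{-1/2}JR'h\big|\le C\eta .$$
Apply Lemma 3 with each of the two matrices $L$ in (8). In both cases $LV(\bar\theta)$ differs from the corresponding matrix at $\theta_0$ by at most $Ct\epsilon$ in operator norm. Since $\mathbb E|\mathbb P_NS_{\theta_n}|^2\le Cm/n$, replacing the one by the other costs at most $Ct^2\epsilon^2m/n=Ct^2\kappa k/n$ in mean square.

The total conditional mean square remainder is therefore at most $Ct^8\kappa^{1/3}k/n$. Lemma 1 gives $\mathbb Et^8\le C$. Averaging over $j$ yields (10). ■

**Proof of Theorem 2:** We first record a concentration bound. Let $Q$ be moderate and $Y_i=QS_{\theta_n}(X_i)$. Then
$$\mathbb E\left|\,\Big|n^{-1/2}\sum_iY_i\Big|^2-\mathbb E|Y_1|^2\right|\le C\big(\epsilon k+\|Q\|\sqrt k\big). \tag{25}$$
To see this, expand the square. Splitting the diagonal terms at $|Y_i|^2=n$ and using (16) bounds their contribution by $C(\epsilon\sqrt k+\epsilon^2k)$. The off-diagonal sum has mean zero and variance at most $2\|\mathbb EY_1Y_1'\|_F^2\le C\|Q\|^2k$.

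It suffices to consider sequences of $h$ along which $a\to a_*$ and $c_h\to c_*\in[0,\infty]$. Define
$$U_0=\nu^{-1/2}W^{1/2}G'Z_n,\qquad U=\nu^{-1/2}W^{1/2}JR'Z_n,\qquad x=\nu^{-1/2}W^{1/2}JR'h,$$
and $\Xi=\sqrt{n/\nu}\,W^{1/2}\hat\gamma$. Note that $|x|^2=ac_h$. By Theorem 1, up to terms which vanish in mean square,
$$\Xi=x+U,\qquad\mathcal E(\hat\beta^*)=U_0-(1-\hat w)\Xi .$$
Since $\mathbb EZ_n=0$ and $\|\operatorname{var}(Z_n)-V\|\le C\epsilon$,
$$\mathbb E|U_0|^2=1+o(1),\qquad\mathbb EU_0'U=a+o(1),\qquad\mathbb E|U|^2=a+o(1). \tag{26}$$
The matrix $Q=W^{1/2}JR'V$ satisfies $\|Q\|^2\le C\|A\|\le Ck/d$. Hence (25) gives $|U|^2=a+o_p(1)$, and also $\operatorname{var}(x'U)\le C|x|^2/d$.

Next, $\sqrt{\operatorname{tr}A}$ is the Frobenius norm of $W^{1/2}JR'V^{1/2}$, which has $m$ columns. With $t$ as in the previous proof, $|\sqrt{\hat\tau}-\sqrt{\operatorname{tr}A}|\le Ct\epsilon\sqrt m=Ct\sqrt{\kappa k}$. Thus $\hat\tau/\nu=a+o_p(1)$, and $\hat\tau/\nu\le C$ always. Similarly $D_n/\nu=|\Xi|^2(1+o_p(1))$, and the factor multiplying $|\Xi|^2$ always lies in $[1/C,C]$.

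We claim that
$$\mathbb E\Big|(1-\hat w)\Xi-\frac{\Xi}{1+c_h}\Big|^2\to0. \tag{27}$$
Suppose first that $a_*>0$ and $c_*<\infty$. Then $|\Xi|^2\to a_*(1+c_*)$ in probability and in expectation, so $|\Xi|^2$ is uniformly integrable. Also $1-\hat w\to_p1/(1+c_*)$, and (27) follows.

In the remaining cases both terms in (27) vanish in mean square. For the second term, $\mathbb E|\Xi|^2/(1+c_h)^2\le Ca/(1+c_h)+o(1)\to0$. For the first, $|(1-\hat w)\Xi|^2\le C\min\{\hat\tau/\nu,|\Xi|^{-2}\}$, which is bounded. It tends to zero in probability, because either $a_*=0$ or $|x|\to\infty$.

By (27), up to a term which vanishes in mean square,
$$\mathcal E(\hat\beta^*)=\Big(U_0-\frac U{1+c_h}\Big)-\frac x{1+c_h}. \tag{28}$$
By (26), the mean square of (28) is
$$1-\frac{2a}{1+c_h}+\frac{a+ac_h}{(1+c_h)^2}+o(1)=1-\frac a{1+c_h}+o(1),$$
which proves (11). If $k\to\infty$, then (25) shows that the squared length of the first term in (28) is within $o_p(1)$ of its mean. Its inner product with the second term has mean zero and variance at most $C/k$. This proves the last statement. ■

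**Proof of Theorem 3:** Fix $\zeta<\infty$ and set $\ell=\min\{\ell_n,\zeta\}$, which belongs to $\mathcal L$. Since $\ell_n(y)\le|y|$, we have $\mathbb E\ell(\xi_c)\ge\mathbb E\ell_n(\xi_c)-1/\zeta$. It therefore suffices to prove (12) for $\ell$.

Write $h=V^{1/2}z$. Let $P$ be the orthogonal projection on the range of $V^{1/2}R$, and let $\Lambda=\nu^{-1/2}W^{1/2}G'V^{1/2}$. Then
$$\|\Lambda\|_F=1,\qquad\Lambda P\Lambda'=A/\nu,\qquad h'Bh=\nu|\Lambda Pz|^2 .$$
Fix $0<c'<c<b$ and define
$$\Omega=c'P+b(I-P),\qquad\Sigma=(I+\Omega^{-1})^{-1},\qquad\Gamma=\Lambda\Sigma\Lambda' .$$

First, we construct the prior. If $z\sim\mathrm N(0,\Omega)$, then $h'Bh/\operatorname{tr}(A)$ has mean $c'$ and variance at most $2c'^2/d\to0$. Take $M\ge8b\sup_n\|V\|$. Since $m\ge d\to\infty$, we have $|h|^2\le Mm/4$ with probability tending to one.

Let $\psi_0$ be a smooth function with values in $[0,1]$, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\psi(z)=\psi_0(|h|/\sqrt{Mm})$. Let the prior density $\pi$ be proportional to $\psi$ times the $\mathrm N(0,\Omega)$ density, and let $\mathbb E_\pi$ denote expectation over $z$ and the data $X$. Then
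$$\pi\{h\in H(c,M)\}\to1,\qquad\mathbb E_\pi|\nabla\log\psi|\le C/\sqrt m\to0. \tag{29}$$

Second, we construct a statistic which centers the posterior. The score for $z$ is $\mathcal S=V^{1/2}n^{-1/2}\sum_iS_{\theta_n}(X_i)$. Apply Lemma 3 with $\bar\theta=\theta_0$, $N=n$, and the moderate matrix $L=\sqrt\nu\,\Lambda\Sigma V^{-1/2}$. The bounded statistic $\hat y=\sqrt{n/\nu}\,\hat\mu(L)$ satisfies
$$\hat y=\Lambda\Sigma(z+\mathcal S)+\varrho,\qquad\mathbb E_\pi|\varrho|^2\le C\kappa^{1/3}. \tag{30}$$
Set $U=\Lambda z-\hat y$. Because $\Sigma(I+\Omega^{-1})=I$,
$$\Lambda\Sigma(\mathcal S-\Omega^{-1}z)=-U-\varrho. \tag{31}$$

Third, we integrate by parts. Let $\varphi(y,X)\in\mathbb R^q$ be bounded, with bounded first and second derivatives in $y$. By Assumption 1.1, the density of the sample is continuously differentiable in $z$ as a map into $L^1$, and its derivative is $\mathcal S$ times the density. Hence the vector field
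$$z\mapsto\pi(z)\,\Sigma\Lambda'\,\mathbb E_{\theta_n}\varphi(\Lambda z-\hat y,X)$$
is continuously differentiable with compact support, and its divergence integrates to zero. Using (31), this reads
$$\mathbb E_\pi\big[\operatorname{tr}(\Gamma\nabla\varphi(U,X))-U'\varphi(U,X)\big]=\mathbb E_\pi\big[\varphi(U,X)'(\varrho-\Lambda\Sigma\nabla\log\psi)\big]. \tag{32}$$
The right side is at most $\eta_n\sup|\varphi|$ in absolute value, where $\eta_n=\mathbb E_\pi|\varrho|+\mathbb E_\pi|\nabla\log\psi|$. By (29) and (30), $\eta_n\to0$.

Fourth, we compare $U$ with an independent $\xi\sim\mathrm N(0,\Gamma)$. Let $v(X)$ be any statistic in $\mathbb R^q$. Suppose for the moment that $\ell$ has bounded derivatives of all orders, and define for $s\ge0$
$$u_s(y,X)=\mathbb E_\xi\,\ell\big(e^{-s}y+\sqrt{1-e^{-2s}}\,\xi+v(X)\big).$$
Gaussian integration by parts gives $\partial_su_s=\operatorname{tr}(\Gamma\nabla^2u_s)-y'\nabla u_s$, and clearly $|\nabla u_s|\le e^{-s}$. Taking $\varphi=\nabla u_s$ in (32) shows that $|\partial_s\mathbb E_\pi u_s(U,X)|\le e^{-s}\eta_n$. Integrating over $s$,
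$$\big|\mathbb E_\pi\ell(U+v(X))-\mathbb E_\pi\mathbb E_\xi\,\ell(\xi+v(X))\big|\le\eta_n. \tag{33}$$
Convolution with a narrow Gaussian density approximates any bounded 1-Lipschitz function uniformly by such smooth functions, without raising the Lipschitz constant. So (33) holds for our $\ell$.

Anderson's lemma (van der Vaart, 1998, Lemma 8.5) states that $\mathbb E\ell(\xi+v)\ge\mathbb E\ell(\xi)$ for bowl-shaped $\ell$, centered normal $\xi$, and any fixed $v$. Therefore
$$\mathbb E_\pi\ell(U+v(X))\ge\mathbb E\ell(\xi)-\eta_n. \tag{34}$$

Finally, given an estimator $T$, take $v(X)=\hat y-\sqrt{n/\nu}\,W^{1/2}(T-g(\theta_0))$. On the support of $\pi$,
$$|\mathcal E(T)+U+v(X)|\le C\sqrt{n/k}\;\big|g(\theta_n)-g(\theta_0)-n^{-1/2}G'h\big|\le C\sqrt\kappa .$$
Since $\ell$ is symmetric, 1-Lipschitz and bounded by $\zeta$, (34) gives
$$\sup_{h\in H(c,M)}\mathbb E_{\theta_n}\ell(\mathcal E(T))\ge\mathbb E\ell(\xi)-\eta_n-C\sqrt\kappa-\zeta\,\pi\{h\notin H(c,M)\}.$$
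The remainder terms tend to zero and do not depend on $T$.

The covariance of $\xi_c$ is $\Lambda\Sigma_c\Lambda'$ with $\Sigma_c=I-P/(1+c)$. Generating $\xi$ and $\xi_c$ from the same standard normal vector, and using $\|\Lambda\|_F=1$, we find $|\mathbb E\ell(\xi)-\mathbb E\ell(\xi_c)|\le\|\Sigma^{1/2}-\Sigma_c^{1/2}\|$. This tends to zero, uniformly in $n$, as $c'\uparrow c$ and $b\to\infty$. We have shown (12). ■

**Proof of Corollary 1:** The upper bound in (13) follows from Theorem 2. For the lower bound, apply Theorem 3 to $\min\{|y|^2,\zeta\}/(2\sqrt\zeta)\in\mathcal L$. Since $\mathbb E|\xi_c|^4\le3$,
$$\mathbb E\min\{|\xi_c|^2,\zeta\}\ge1-\frac a{1+c}-\frac3\zeta,$$
and $\zeta$ is arbitrary.

Now let $k\to\infty$. A positive multiple of $\psi(|y|)$ lies in $\mathcal L$, and $\operatorname{var}(|\xi_c|^2)\le C/k$, so Theorem 3 gives the lower bound. The upper bound follows from the last statement of Theorem 2, since $\psi$ is nondecreasing and Lipschitz and $\mathcal E(\hat\beta^*)$ is bounded in mean square. ■

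**Proof of Theorem 4:** Let $X_i\sim\mathrm N(\theta,I_m)$, where $\Theta$ is the open ball of radius $\sqrt{2+c}$ about $\theta_0=0$. With $\Delta=\theta-\vartheta$, direct calculation gives
$$\|s_\theta-s_\vartheta\|_2^2=2-2e^{-|\Delta|^2/8},\qquad\|u'(S_\theta s_\theta-S_\vartheta s_\vartheta)\|_2^2=2-2e^{-|\Delta|^2/8}\Big(1-\frac{(u'\Delta)^2}4\Big).$$
The second expression is at most $\min\{|\Delta|^2,4\}$, and the expectation in Assumption 1.2 is at most $\min\{1,3t^2\}$. Since $\omega(t)\ge\min\{t,1\}$, parts 1–3 of Assumption 1 hold with modulus $8\omega$.

Partition $\theta=(\theta_1,\theta_2)\in\mathbb R^k\times\mathbb R^l$, where $l=m-k\ge m/2$. By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), for $l\ge8$ there are $N\ge2^{l/8}$ points $z_j\in\{-\frac14,\frac14\}^l$, any two of which differ in at least $l/8$ coordinates. Thus $|z_j|^2=l/16$, and $|z_i-z_j|^2\ge l/32$ for $i\ne j$.

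Let $p_j$ be the density of the second block of the sample when $\theta_2=z_j/\sqrt n$, and $p_0$ its density when $\theta_2=0$. For independent random signs $\sigma_j$,
$$\mathbb E_\sigma\int\Big|\frac1N\sum_j\sigma_jp_j\Big|\le\frac1N\Big(\sum_j\int\frac{p_j^2}{p_0}\Big)^{1/2}=\Big(\frac{e^{l/16}}N\Big)^{1/2}\to0. \tag{35}$$
Fix signs for which the integral is no larger than this bound.

Set $b=\sqrt{l/n}/12$ and $\alpha=b\,\omega(b)$, and define
$$\varphi(\theta_2)=\alpha\sum_j\sigma_j\Big(1-\frac{|\theta_2-z_j/\sqrt n|^2}{b^2}\Big)_+^2 .$$
The summands have disjoint supports, none of which contains zero. The gradient of $\varphi$ is bounded by $2\omega(b)\le2$ and has Lipschitz constant at most $8\omega(b)/b$. Over a distance $t$ it therefore changes by at most $8\omega(b)\min\{1,t/b\}\le8\omega(t)$.

Take $g(\theta)=\theta_1+(\varphi(\theta_2),0,\dots,0)'$, $r(\theta)=\theta_1$ and $W=I_k$. Then Assumptions 1.4 and 2 hold, with $A=I_k$, $\nu=d=k$, $a=1$ and $h'Bh=|h_1|^2$.

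Consider the points $h_1=(0,y)$, $h_2=z_j$, where $y\in\mathbb R^{k-1}$ and $|y|^2\le c(k-1)$. They belong to $H(c,M)$. For any estimator $T$, we average the risk over $j$.

The first coordinate of $\beta_n$ is $\alpha\sigma_j$. We may assume that $|T_1|\le\alpha$, since clipping reduces the loss at these points. Then $(T_1-\alpha\sigma_j)^2\ge\alpha^2-2\alpha\sigma_jT_1$. By (35), this coordinate contributes at least $(1-o(1))n\alpha^2/k$ to the average normalized risk, uniformly in $y$ and $T$. Since $b\ge\delta/17$, we have $\omega(b)\ge\omega(\delta)/17$. Hence
$$\frac{n\alpha^2}k=\frac{l\,\omega(b)^2}{144k}\ge\frac{\kappa_n}{288\cdot289}\ge1.2\times10^{-5}\kappa_n .$$

The other coordinates of $\beta_n$ equal $y/\sqrt n$. After averaging over $j$, the second block of the data is independent of the first, and its distribution does not depend on $y$. By sufficiency and convexity, the problem reduces to estimating $y$ from one $\mathrm N(y,I_{k-1})$ observation. Pinsker's theorem (Wasserman, 2006, Theorem 7.28) states that the minimax quadratic risk over $|y|^2\le c(k-1)$ is $(k-1)\big(c/(1+c)+o(1)\big)$. So for some such $y$ these coordinates contribute at least $c/(1+c)-o(1)$. Adding the two contributions proves (14). ■

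**Proof of Proposition 1:** Constants here depend on $C_1$ and the radius of $\Theta$. Write $\Delta=\theta-\vartheta$.

In the probit model $s_\theta=\sigma(\pm x'\theta)$, with $\sigma=\Phi^{1/2}$. The functions $\sigma'$, $\sigma''$ and $(\sigma')^4/\sigma^2$ are bounded. The bound on $\sigma''$, with $\mathbb E(u'x)^2(x'\Delta)^2\le C|\Delta|^2$, gives part 1. The bound on $(\sigma')^4/\sigma^2$ gives $\mathbb E_\theta(u'S_\theta)^4\le C$, and hence part 2.

In the second model $s_\theta=\sigma(y-x'\theta)$, with $\sigma(z)=2^{-1/2}e^{-|z|/2}$. We have $\int(\sigma'(z+b)-\sigma'(z))^2dz\le C|b|$ and $\mathbb E(u'x)^2|x'\Delta|\le C|\Delta|$, which give part 1. Since $|u'S_\theta|=|u'x|$ and $\min\{z^2,t^2z^4\}\le t|z|^3$, part 2 holds as well.

In both models the information is bounded. On the event $\{|x'\theta|\le b,\ |x'\vartheta|\le b\}$, the conditional squared Hellinger distance is at least $c_b(x'\Delta)^2$ for some $c_b>0$. The complement has probability at most $C/b^2$. For a large fixed $b$, the Cauchy–Schwarz inequality shows that the complement carries at most half of $\mathbb E(x'\Delta)^2$. Since $\mathbb E(x'\Delta)^2\ge|\Delta|^2/C_1$, part 3 follows. ■
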